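\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem*{Thm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\half}{\tfrac12}

\title{Markov dynamics and Gibbs measures of the Gamma process and of its Christoffel deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gamma process is the local limit of the non-degenerate $z$-measures near the diagonal of a large Young diagram. It lives on sparse configurations, those whose positive particles and negative holes have summable inverses. We prove that the Borodin--Olshanski jump dynamics on partitions, at its critical parameter, has a unique solution from every sparse configuration. The solution is a Feller process, it is determinantal at each time, and when started from the Gamma process it has the extended Gamma kernel. We also classify its reversible measures, which are the measures on sparse configurations having the conditional laws of the Gamma process. The extreme ones form a line, given by the spectral projections of a difference operator onto half-lines. The Gamma process is the only one with $o(\sqrt R)$ positive particles and negative holes in $[-R,R]$. Existence, uniqueness and the classification extend to Christoffel deformations of any finite order at real points off the lattice.
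\end{abstract}

\maketitle

Keywords: determinantal point processes, Gamma process, $z$-measures, Christoffel deformations, Gibbs measures, infinite particle systems

\section{Introduction}

\subsection{The Gamma process as a random infinite diagram}
This article concerns the dynamics and the Gibbs property of a family of point processes on $\Z'=\Z+\half$ that come from random partitions. A partition $\lambda$ is encoded by the configuration $X(\lambda)=\{\lambda_j-j+\half,\ j\geq1\}$. Adding a box of content $c\in\Z$ moves a particle from $c-\half$ to $c+\half$. We consider probability measures of the form
\begin{equation}\label{eq:M}
M_{r,\xi}(\lambda)=\mathrm{const}\cdot\xi^{|\lambda|}\prod_{(i,j)\in\lambda}r(j-i)\left(\frac{\dim\lambda}{|\lambda|!}\right)^2,\qquad 0<\xi<1,
\end{equation}
where $r$ is a positive function on $\Z$. The $z$-measures correspond to
\[
r_{z,z'}(c)=(z+c)(z'+c).
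\]
We call $(z,z')$ \textit{admissible} if $r_{z,z'}>0$ on $\Z$. This covers the principal and complementary series and excludes the degenerate one.

As $\xi\to1$, the $z$-measures converge to a determinantal point process, the \textit{Gamma process} of Borodin and Olshanski \cite{bogamma}. For $X\subset\Z'$, put
\[
X^\circ=\{x>0,\ x\in X\}\cup\{x<0,\ x\notin X\},\qquad \|X\|=\sum_{x\in X^\circ}\frac1{|x|}.
\]
For a partition, $X^\circ$ is the finite set of its signed modified Frobenius coordinates. Under the Gamma process $X^\circ$ is infinite, but $X$ is \textit{sparse}, meaning that $\|X\|<\infty$, see \cite{olquasi}. We denote by $\Omega$ the set of sparse configurations.

\subsection{Christoffel deformations and Gibbs measures}
Lazag \cite{lazag} deformed the $z$-measures by squares of characteristic polynomials, and considered the limit $\xi\to1$ for deformations of order one. We normalize each factor by its value at the empty partition. The Christoffel deformation at $u_1,\dots,u_k\in\R\setminus\Z'$ then multiplies the $z$-measure by
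\[
\prod_{i=1}^k\prod_{j\geq1}\left(\frac{\lambda_j-j+\half-u_i}{-j+\half-u_i}\right)^2 .
\]
It is the measure \eqref{eq:M} with
\begin{equation}\label{eq:christoffel}
r(c)=r_{z,z'}(c)\prod_{i=1}^k\left(\frac{c+\half-u_i}{c-\half-u_i}\right)^2 .
\end{equation}
More generally, a \textit{weight} is, throughout the paper, a function $r:\Z\to(0,\infty)$ such that
\begin{equation}\label{eq:weight}
r(c)=c^2+\kappa c+O(1),\qquad c\to\pm\infty,
\end{equation}
for some $\kappa\in\R$. Both $r_{z,z'}$ and \eqref{eq:christoffel} are weights.

Christoffel deformations of infinite order appear as conditional measures. If the Gamma process is frozen outside a finite interval, the particles inside form an orthogonal polynomial ensemble, and its underlying measure is a Christoffel deformation at all the frozen particles \cite{olquasi,bufconditional}. These ensembles make sense for every weight and every sparse boundary condition. A probability measure on $\Omega$ that has them as conditional laws is called a \textit{Gibbs measure}, see Definition \ref{def:gibbs}.

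\subsection{Background and motivations: dynamics and conditional measures}
In \cite{bomarkov}, Borodin and Olshanski constructed a Markov chain on partitions that preserves the $z$-measure, and computed two limits of its space-time correlation functions. The first describes the long rows and columns, and they later showed that it comes from a Markov process on the Thoma cone \cite{bothoma}. The second describes the neighbourhood of the diagonal and is given by the \textit{extended Gamma kernel}. Convergence of correlation functions does not show that this second limit is Markov. The difficulty is that, on an infinite diagram, the total jump rate is infinite and each rate depends on the whole configuration.

Olshanski proved that the Gamma process is quasi-invariant under finite permutations \cite{olquasi}. Lytvynov and Olshanski used this to build equilibrium exchange dynamics by Dirichlet forms \cite{lytol}. That method leaves out an exceptional set of starting points and does not compute correlation functions. For Dyson's Brownian motion, infinite determinantal systems with deterministic initial data were constructed by Katori and Tanemura \cite{kattan}; see \cite{assiotisli} for recent developments.

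A second question is whether the conditional measures determine the process. For the sine and Bessel processes, the conditional measures are known to converge back to the process when the boundary condition has suitable prescribed asymptotics \cite{kuijlaars,molag}. Here we assume nothing on the boundary condition beyond sparseness, which is needed to write down the conditional measures.

We answer both questions, and they turn out to be linked: the Gibbs measures are exactly the reversible measures of the dynamics.

\subsection{Main results}
A sparse configuration $X$ has transition and cotransition measures $p_X$ and $q_X$ on $\Z$, which extend those of a Young diagram. In the dynamics attached to a weight $r$, a particle jumps from $c-\half$ to $c+\half$ at rate $r(c)p_X(c)$, and back at rate $q_X(c)$. For $r=r_{z,z'}$, these are the rates of \cite{bomarkov} at $\xi=1$, after a change of time scale. See Theorems \ref{thm:dyn} and \ref{thm:eq} for precise versions of the first result.

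\begin{Thm}
For every weight and every sparse initial configuration, the dynamics exists and is unique in law among processes with c\`adl\`ag paths in $\Omega$. It is a Feller process. If $r=r_{z,z'}$, its law at each time is determinantal, and started from the Gamma process it is the stationary process with the extended Gamma kernel. In particular, the latter process is Markov.
\end{Thm}

The Gamma kernel is the spectral projection onto $(0,\infty)$ of a second order difference operator $D$, see \cite{oldiff} and \eqref{eq:D} below. The second result shows that the conditional measures do not determine the Gamma process, and describes all the other solutions. See Theorems \ref{thm:gibbs} and \ref{thm:eq}.

\begin{Thm}
Let $r=r_{z,z'}$ with $(z,z')$ admissible. For a probability measure on $\Omega$, the following are equivalent: it is reversible; it is Gibbs; it is a mixture of the determinantal processes $\P_\gamma$ with kernels $\one_{(\gamma,\infty)}(D)$, $\gamma\in\R$. Under $\P_\gamma$, almost surely,
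\[
\#(X^\circ\cap[-R,R])=\frac2\pi\sqrt{|\gamma|R}+o(\sqrt R).
\]
\end{Thm}

The same picture holds after deformation.

\begin{Thm}
For every weight $r$, and in particular for the Christoffel deformations \eqref{eq:christoffel}, the reversible and Gibbs measures on $\Omega$ coincide. The extreme ones form a family indexed by $\gamma\in\R$, with explicit densities with respect to the measures $\P_\gamma$ of a suitable admissible pair. The member $\gamma=0$ is the limit of $M_{r,\xi}$ as $\xi\to1$.
\end{Thm}

We do not classify the stationary measures that are not reversible.

All the proofs rest on one identity. Let $P_X$ be the matrix of Lagrange interpolation at the points of $X$, and let $L$ be the generator of the dynamics. For $r=r_{z,z'}$ we show that
\[
LP=PD-DP.
\]
A jump changes $P_X$ by a matrix of rank one, so the minors of $P_X$ satisfy closed linear equations. Together with a Gaussian tail estimate, this gives uniqueness. Under an extreme Gibbs measure, the identity and the positivity of the Dirichlet form force the mean of $P_X$ to be a spectral projection of $D$.

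Several ideas are borrowed. Martingales built from Lagrange interpolation appear in the work of Katori and Tanemura \cite{kattan,katori}. Passing determinantal identities through a reverse martingale of orthogonal polynomial ensembles is the method of Bufetov and Lazag \cite{buflazag}. The positivity argument is a probabilistic form of the ground state inequality for free fermions \cite{bratteli}; the link between quasi-invariant measures and fermionic states is due to Olshanski \cite{olfermion}. In the degenerate series, the analogues of $\P_\gamma$ are the discrete Laguerre ensembles of \cite{boasep}.

\subsection{Organization of the paper}
Section \ref{sec2} introduces the characteristic polynomial of a sparse configuration, the jump rates and the matrix $P_X$, and proves the identity above. Section \ref{sec3} classifies the Gibbs measures. Section \ref{sec4} constructs the dynamics and studies it at equilibrium.

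\section{Characteristic polynomials of sparse configurations}\label{sec2}

\subsection{Notation}
We equip $\Omega$ with the distance $\sum_{x\in X\triangle Y}1/|x|$, which makes it complete and separable. For $c\in\Z$, the \textit{swap} $\sigma_c$ exchanges the states of the sites $c\pm\half$. It is \textit{forward} if it moves a particle to the right and \textit{backward} if it moves one to the left. We write $\langle f,g\rangle=\sum_xf(x)g(x)$. Constants $C$ may depend on the weight and may change from line to line.

Given a weight $r$, we fix $W:\Z'\to(0,\infty)$ with $W(c+\half)=r(c)W(c-\half)$.

\begin{lem}\label{lem:pair}
For every weight $r$ there is an admissible pair $(z,z')$, unique up to order, such that $z+z'=\kappa$ and
\[
g(x):=\prod_{c<x}\frac{r(c)}{r_{z,z'}(c)}=1+O(1/|x|),\qquad x\to\pm\infty .
\]
\end{lem}
\begin{proof}
Admissible pairs with sum $\kappa$ correspond to polynomials $c^2+\kappa c+b$ that are positive on $\Z$, that is, to $b$ in a half-line $(b_0,\infty)$. Each ratio $(c^2+\kappa c+b)/r(c)$ is $1+O(c^{-2})$. Their product over $c\in\Z$ increases continuously and strictly from $0$ to $\infty$ with $b$, and the required condition says that it equals $1$.
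\end{proof}

We say that this pair is \textit{attached} to $r$, and we set
\[
\Psi_r(X)=\prod_{x\in X^\circ}g(x)^{\sgn x}.
\]
This function is continuous on $\Omega$ and $|\log\Psi_r(X)|\leq C\|X\|$. A forward swap at $c$ multiplies it by $r(c)/r_{z,z'}(c)$. For the weight \eqref{eq:christoffel}, the attached pair is $(z+k,z'+k)$ and
\[
g(x)=\prod_{i=1}^k\frac{(x-u_i)^2}{(x+z+i-\half)(x+z'+i-\half)}.
\]
For $k=1$ and $u_1\in\Z'$, this is the function found by Bufetov and Olshanski in their description of the Palm measures of the Gamma process \cite{bufol}.

\subsection{Transition and cotransition measures}
The \textit{characteristic polynomial} of $X\in\Omega$ is the entire function
\[
E_X(u)=\frac1{\Gamma(u+\half)}\prod_{x\in X^\circ}\Big(1-\frac ux\Big)^{\sgn x}.
\]
Its zeros are simple and are the points of $X$. It depends continuously on $X$, locally uniformly in $u$, and $E_X(u)=(1-u/x)E_{X\setminus\{x\}}(u)$ for $x\in X$.

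Let $\chi_X$ be the indicator function of $X^\circ+[-\half,\half]$. We define
\[
G_X(u)=\frac{E_X(u+\half)}{E_X(u-\half)}=\frac{e^{-\phi_X(u)}}u,\qquad \phi_X(u)=\int_\R\frac{\chi_X(t)\sgn t}{t-u}\,dt,
\]
where the second expression holds for $u\notin\R$. For $c\in\Z$, put
\[
p_X(c)=\operatorname*{Res}_{u=c}G_X(u),\qquad q_X(c)=-\operatorname*{Res}_{u=c}\frac1{G_X(u)} .
\]
These are continuous functions of $X$. We have $p_X(c)\neq0$ exactly when $\sigma_c$ is a forward swap for $X$, and $q_X(c)\neq0$ exactly when it is a backward swap. A forward swap at $c$ multiplies $G_X(u)$ by $(u-c)^2/((u-c)^2-1)$, so that
\begin{equation}\label{eq:pq}
q_{\sigma_cX}(c)=1/p_X(c)\quad\text{if }p_X(c)\neq0 .
\end{equation}

For $\Im u>0$, the argument of $1/G_X(u)$ is the angle under which $X+[-\half,\half]$ is seen from $u$. Hence $1/G_X$ and $-G_X$ map the upper half-plane into itself. Moreover $uG_X(u)\to1$ as $u\to i\infty$. The Nevanlinna representation then gives $p_X,q_X\geq0$ and
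\begin{equation}\label{eq:nev}
G_X(u)=\sum_c\frac{p_X(c)}{u-c},\quad \sum_cp_X(c)=1,\quad
\frac{G_X(u)^{-1}-G_X(v)^{-1}}{u-v}=1+\sum_c\frac{q_X(c)}{(u-c)(v-c)}.
\end{equation}
For $X=X(\lambda)$ these are Kerov's measures \cite{kerov}. If $\square$ has content $c$, then
\begin{equation}\label{eq:kerov}
p_X(c)=\frac{\dim(\lambda+\square)}{(|\lambda|+1)\dim\lambda},\qquad q_X(c)=|\lambda|\,\frac{\dim(\lambda-\square)}{\dim\lambda}.
\end{equation}
In this case $p_X$ has mean $0$ and variance $|\lambda|$, and $q_X$ has total mass $|\lambda|$.

The jump rates and the generator attached to a weight $r$ are
\[
w_X(c)=r(c)p_X(c)+q_X(c),\qquad LF(X)=\sum_{c\in\Z}w_X(c)\big(F(\sigma_cX)-F(X)\big).
\]
We control them through the functions
\[
V_R(X)=\Re\phi_X(iR)=\int_\R\chi_X(t)\frac{|t|}{t^2+R^2}\,dt,\qquad R\geq1 .
\]
As $R\to\infty$, they decrease to $0$, uniformly on compact subsets of $\Omega$. They satisfy
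\begin{equation}\label{eq:V}
\sum_{x\in X^\circ,\,|x|>R}\frac1{|x|}\leq CV_R(X),\qquad |V_R(\sigma_cX)-V_R(X)|\leq\min\Big(\frac1{R^2},\frac C{R^2+c^2}\Big).
\end{equation}
The second bound holds because the derivative of $t/(t^2+R^2)$ is at most $1/(t^2+R^2)$ in absolute value.

\begin{lem}\label{lem:rates}
For all $X\in\Omega$ and $R\geq1$,
\[
\sum_c\frac{w_X(c)}{R^2+c^2}\leq C\big(\sinh V_R(X)+R^{-2}\big).
\]
\end{lem}
\begin{proof}
Write $\phi_X(iR)=V+i\theta$. Formulas \eqref{eq:nev} with $u=iR=-v$ give
\[
\sum_c\frac{c^2p_X(c)}{R^2+c^2}=1-e^{-V}\cos\theta,\qquad \sum_c\frac{q_X(c)}{R^2+c^2}=e^V\cos\theta-1 .
\]
The two right-hand sides add up to at most $2\sinh V$, and $r(c)\leq C(1+c^2)$.
\end{proof}

\subsection{The interpolation matrix}
For $X\in\Omega$ and $x,y\in\Z'$, set
\[
P_X(y,x)=\sqrt{\frac{W(y)}{W(x)}}\,\frac{E_{X\setminus\{x\}}(y)}{E_{X\setminus\{x\}}(x)}\quad\text{if }x\in X,\qquad P_X(y,x)=0\quad\text{if }x\notin X .
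\]
Each entry is continuous on $\Omega$, and $P_X(y,\cdot)=\delta_y$ when $y\in X$.

Let $\Lambda\subset\Z'$ be a finite interval and $n=\#(X\cap\Lambda)$. Consider the space of functions on $\Lambda$
\begin{equation}\label{eq:H}
H=\big\{\sqrt W\,E_{X\setminus\Lambda}\,Q,\ \ Q\text{ a polynomial of degree}<n\big\}.
\end{equation}
The block of $P_X$ indexed by $\Lambda$ sends a function to the element of $H$ that agrees with it on $X\cap\Lambda$. A swap inside $\Lambda$ preserves $H$ and moves at most one interpolation node. Therefore
\begin{equation}\label{eq:rank}
\operatorname{rank}(P_{\sigma_cX}-P_X)\leq1 .
\end{equation}

For a function $F$ on $B\subset\Omega$, let $\|F\|_B$ be the supremum over $X,Y\in B$ of the three quantities
\[
|F(X)|,\qquad |v|\,|F(Y)-F(X)|\ \text{ if }X\triangle Y=\{v\},\qquad (1+c^2)|F(Y)-F(X)|\ \text{ if }Y=\sigma_cX .
\]
We write $B_R=\{V_R\leq2\}$.

\begin{lem}\label{lem:P}
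There are constants $A$ and $C_{x,y}$ such that, for all $R\geq1$ and $M\geq0$,
\[
\|P(y,x)\|_{B_R}\leq e^{A(R+|x|+|y|)},\qquad \|P(y,x)\|_{\{\|X\|\leq M\}}\leq e^{C_{x,y}(1+M)} .
\]
\end{lem}
\begin{proof}
Let $e_X(y)$ be $\sqrt{W(y)}|E_X(y)|$ if $y\notin X$, and $\sqrt{W(y)}|E'_X(y)|$ if $y\in X$. Then $|P_X(y,x)|\leq e_X(y)/e_X(x)$. When $X^\circ$ is empty, \eqref{eq:weight} gives $e_X(y+1)/e_X(y)=1+O(1/|y|)$. By Stirling's formula, the sum of $\big|\log|1-y/v|\big|$ over $v\in\Z'\setminus\{y\}$ with $|v|\leq2|y|$ is $O(|y|)$. Hence, for every $X$,
\[
|\log e_X(y)|\leq C|y|+2|y|\sum_{v\in X^\circ,\ |v|>2|y|}\frac1{|v|}.
\]
This is at most $C|y|(1+\|X\|)$. On $B_R$, the terms with $|v|\leq R$ contribute at most $CR$, and the others at most $C|y|$ by \eqref{eq:V}. This proves both bounds for $|P_X(y,x)|$.

Suppose $|v|,|c|\geq4(|x|+|y|)$. Changing the state of the site $v$ multiplies $P_X(y,x)$ by $((v-y)/(v-x))^{\pm1}=1+O(|x-y|/|v|)$, and a swap at $c$ multiplies it by $1+O(|x-y|/c^2)$. For smaller $|v|$ and $|c|$, we use the bound on $|P_X(y,x)|$ and enlarge the constants.
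\end{proof}

For an admissible pair, let $D$ be the symmetric tridiagonal matrix given by
\begin{equation}\label{eq:D}
Df(x)=\sqrt{r_{z,z'}(x+\half)}\,f(x+1)+\sqrt{r_{z,z'}(x-\half)}\,f(x-1)-(2x+z+z')f(x).
\end{equation}

\begin{prop}\label{prop:lax}
If $r=r_{z,z'}$, then $LP=PD-DP$ on $\Omega$, entry by entry.
\end{prop}
\begin{proof}
For $u,v\notin\Z'$ with $u-v\notin\Z$, let $\mathcal P(u,v)=E_X(u)/((u-v)E_X(v))$. A forward and a backward swap at $c$ multiply $\mathcal P(u,v)$, respectively, by
\[
1+\frac{u-v}{(u+\half-c)(v-\half-c)}\qquad\text{and}\qquad 1-\frac{u-v}{(u-\half-c)(v+\half-c)} .
\]
Since $r$ is a monic quadratic polynomial, partial fractions and \eqref{eq:nev} give
\[
\sum_c\frac{r(c)p_X(c)}{(\alpha-c)(\beta-c)}=1-\frac{r(\alpha)G_X(\alpha)-r(\beta)G_X(\beta)}{\alpha-\beta}.
\]
We use this with $\alpha=u+\half$, $\beta=v-\half$ for the forward swaps, and the last formula of \eqref{eq:nev} for the backward ones. As $E_X(u)G_X(u+\half)=E_X(u+1)$, we obtain
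\begin{multline*}
L\mathcal P(u,v)=2(u-v)\mathcal P(u,v)-r(u+\half)\mathcal P(u+1,v)-\mathcal P(u-1,v)\\
+r(v-\half)\mathcal P(u,v-1)+\mathcal P(u,v+1).
\end{multline*}
Take the residue at $v=x$, then the value at $u=y$. These operations are integrals over the circles $|v-x|=1/4$ and $|u-y|=1/3$, on which the series defining $L\mathcal P$ converges uniformly. They turn $\mathcal P(u,v)$ into $\sqrt{W(x)/W(y)}\,P_X(y,x)$, and the identity follows.
\end{proof}

\section{The Gibbs measures}\label{sec3}

\subsection{On the $z$-measures and the operator $D$}\label{sec:known}
For $0<\xi<1$, let $D_\xi$ be obtained from \eqref{eq:D} by multiplying the off-diagonal entries by $\sqrt\xi$ and replacing the diagonal by $-x-\xi(x+z+z')$. The entries of $D$ and $D_\xi$ grow linearly, so both are essentially self-adjoint on finitely supported functions. We keep the same letters for their closures. We use two known results.
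\begin{itemize}
\item The operator $D_\xi$ has an orthonormal eigenbasis with eigenvalues $a(1-\xi)$, $a\in\Z'$. Under the $z$-measure, $X(\lambda)$ is determinantal with kernel $\one_{(0,\infty)}(D_\xi)$ \cite{bomeixner}.
\item The operator $D$ has no eigenvalue \cite[Proposition 4.2]{oldiff}.
\end{itemize}
For $\gamma\in\R$, let $\P_\gamma$ be the determinantal process with kernel
\[
K_\gamma=\one_{(\gamma,\infty)}(D).
\]
Since $D_\xi\to D$ on a common core, the convergence holds in the strong resolvent sense. As $D$ has no eigenvalue,
\begin{equation}\label{eq:srs}
\one_{(\gamma_\xi,\infty)}(D_\xi)\longrightarrow K_\gamma\quad\text{strongly, whenever }\xi\to1\text{ and }\gamma_\xi\to\gamma .
\end{equation}
In particular $\P_0$ is the Gamma process, as observed in \cite{oldiff}.

\subsection{Gibbs measures and main result}
For a finite interval $\Lambda\subset\Z'$, let $\mathcal F_\Lambda$ be the $\sigma$-algebra generated by $X\setminus\Lambda$ and $\#(X\cap\Lambda)$. These $\sigma$-algebras decrease as $\Lambda$ grows, and we call their intersection the \textit{tail}.

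\begin{defi}\label{def:gibbs}
A probability measure on $\Omega$ is a \textit{Gibbs measure} for the weight $r$ if, for every finite interval $\Lambda$, the conditional probability of $X\cap\Lambda=\{x_1,\dots,x_n\}$ given $\mathcal F_\Lambda$ is proportional to
\[
\prod_{i<j}(x_i-x_j)^2\prod_{i=1}^nW(x_i)E_{X\setminus\Lambda}(x_i)^2 .
\]
\end{defi}

A forward swap at $c$ multiplies this expression by $r(c)p_X(c)^2$, and swaps connect all $n$-point subsets of $\Lambda$. So $\P$ is Gibbs if and only if, for all $c$ and all bounded continuous $F$,
\begin{equation}\label{eq:rn}
\E\big[F(\sigma_cX)\,r(c)p_X(c)^2\big]=\E\big[F(X)\one_{q_X(c)>0}\big].
\end{equation}
By \eqref{eq:pq}, this is equivalent to \textit{detailed balance}: each measure $w_X(c)\,d\P(X)$ is invariant under $\sigma_c$. Every Gibbs measure is a mixture of Gibbs measures with trivial tail \cite{dynkin}.

Let $N_+(R)$ and $N_-(R)$ be the numbers of points of $X^\circ$ in $[0,R]$ and in $[-R,0]$.

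\begin{thm}\label{thm:gibbs}
Let $r$ be a weight, and define $\P_\gamma$ with the pair $(z,z')$ attached to $r$.
\begin{enumerate}
\item For every $\gamma\in\R$, the measure $\P_\gamma$ is carried by $\Omega$ and integrates $\Psi_r$. The probability measure $\P^r_\gamma$ proportional to $\Psi_r\P_\gamma$ is a determinantal Gibbs measure for $r$.
\item Under $\P^r_\gamma$, almost surely,
\[
\lim_{R\to\infty}\frac{N_\pm(R)}{\sqrt R}=\frac2\pi\sqrt{\max(\mp\gamma,0)} .
\]
\item Every Gibbs measure for $r$ equals $\int\P^r_\gamma\,d\nu(\gamma)$ for a unique probability measure $\nu$ on $\R$.
\item As $\xi\to1$, the law of $X(\lambda)$ under $M_{r,\xi}$ converges weakly in $\Omega$ to $\P^r_0$.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:gibbs}}
We need three lemmas, whose proofs are postponed to Section \ref{sec:lemmas}. We write $\rho(x)=\P(x\in X^\circ)$.

\begin{lem}\label{lem:exp}
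Let $\P$ be determinantal with a symmetric kernel $0\leq K\leq1$. If $f$ has constant sign and is supported in one of the half-lines $\pm x>0$, then
\begin{equation}\label{eq:exp}
\E\exp\sum_{x\in X^\circ}f(x)\leq\exp\sum_x(e^{f(x)}-1)\rho(x).
\end{equation}
Moreover, $\P(\Omega)=1$ if and only if $\sum\rho(x)/|x|<\infty$. In that case, for each $a$, $\E e^{a\|X\|}$ is bounded in terms of $a$ and this sum.
\end{lem}

\begin{lem}\label{lem:density}
For the process with kernel $\one_{(\gamma,\infty)}(D_\xi)$ we have $\rho(x)\leq C|x|^{-1/5}$, uniformly for $\xi\in[\half,1)$ and $\gamma$ in a bounded set.
\end{lem}

\begin{lem}\label{lem:wick}
Let $\P$ be a Gibbs measure with trivial tail, for any weight. Then $K=\E P_X$ is symmetric, $0\leq K\leq1$, and $\P$ is determinantal with kernel $K$. For finite sets $I,J$ of equal size,
\begin{equation}\label{eq:minors}
\E\big[(\det P_X(I,J))^2\big]\leq1,\qquad \E\det P_X(I,J)=\det K(I,J).
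\end{equation}
For finitely supported real $f,g,f',g'$,
\begin{equation}\label{eq:cov}
\Cov\big(\langle g,P_Xf\rangle,\langle g',P_Xf'\rangle\big)=\langle g,Kg'\rangle\,\langle f,(1-K)f'\rangle .
\end{equation}
\end{lem}

In Steps 1 to 3 we take $r=r_{z,z'}$, so that $\P_\gamma^r=\P_\gamma$.

\medskip
\noindent\textbf{Step 1. The measure $\P_\gamma$ is Gibbs.}
Let $N=\lfloor-\gamma/(1-\xi)\rfloor$ and $\gamma_\xi=-N(1-\xi)$, so that $\gamma_\xi\to\gamma$. Let $\mathbb Q_\xi$ be the law of $X(\lambda)+N$ under the $z$-measure with parameters $(z+N,z'+N,\xi)$. The translation by $N$ turns the difference operator with these parameters into $D_\xi+N(1-\xi)$. Hence $\mathbb Q_\xi$ has kernel $\one_{(\gamma_\xi,\infty)}(D_\xi)$.

By Lemma \ref{lem:density}, the measures $\mathbb Q_\xi$, $\xi\geq\half$, are tight in $\Omega$. By \eqref{eq:srs}, they converge weakly in $\Omega$ to $\P_\gamma$, which inherits the bound $\rho(x)\leq C|x|^{-1/5}$. By Lemma \ref{lem:exp},
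\begin{equation}\label{eq:ui}
\int F\,d\mathbb Q_\xi\to\int F\,d\P_\gamma\qquad\text{for continuous $F$ with }|F(X)|\leq e^{C(1+\|X\|)} .
\end{equation}
The rational function $G_{X(\lambda)+N}(u)$ equals $G_{X(\lambda)}(u-N)$, since both have the same zeros and poles and are equivalent to $1/u$ at infinity. So \eqref{eq:M} and \eqref{eq:kerov} show that $\mathbb Q_\xi$ satisfies \eqref{eq:rn} with $\xi r$ in place of $r$. Letting $\xi\to1$, we see that $\P_\gamma$ is Gibbs.

\medskip
\noindent\textbf{Step 2. The law of large numbers.}
We use a discrete loop equation of the type studied in \cite{bgg}. For $X=X(\lambda)+N$,
\[
\xi r(u)G_X(u)+\frac1{G_X(u)}=(1+\xi)u+\xi(z+z')+\gamma_\xi+\sum_c\frac{\xi r(c)p_X(c)-q_X(c)}{u-c}.
\]
By detailed balance, each term of the sum has mean zero under $\mathbb Q_\xi$. We may sum over $c$ because $\sum_cq_X(c)=|\lambda|$ is integrable. By \eqref{eq:ui}, we get under $\P_\gamma$
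\begin{equation}\label{eq:loop}
\E\Big[r(u)G_X(u)+\frac1{G_X(u)}\Big]=2u+z+z'+\gamma,\qquad u\notin\R .
\end{equation}

Let $\phi=\phi_X(iR)$ and $m=\E\phi$. Separating real and imaginary parts and the two half-lines writes $\phi$ as a combination of four sums $S=\sum_{x\in X^\circ}f(x)$. Each $f$ is as in Lemma \ref{lem:exp} and satisfies $|f(x)|\leq C/(R+|x|)$. It follows that $m\to0$ and $\sum f^2\rho\leq CR^{-6/5}$. Applying \eqref{eq:exp} to $\pm4R^{3/5}f$ bounds $\E\exp(4R^{3/5}|S-\E S|)$ uniformly in $R$. By H\"older's inequality $\E\exp(R^{3/5}|\phi-m|)\leq C$, and so
\[
\E e^{\pm\phi}=e^{\pm m}+O(R^{-6/5}).
\]
Dividing \eqref{eq:loop} by $u=iR$ now gives $2\cosh m-2=\gamma/(iR)+o(1/R)$. Since $\Re m\geq0$,
\begin{equation}\label{eq:m}
\sqrt R\,m\longrightarrow(1-i\sgn\gamma)\sqrt{|\gamma|/2}.
\end{equation}

Put $n_\pm(t)=\E\int_0^t\chi_X(\pm s)\,ds=\E N_\pm(t)+O(1)$. Then
\[
\Re m=\int_0^\infty\frac{t\,d(n_++n_-)(t)}{t^2+R^2},\qquad \Im m=\int_0^\infty\frac{R\,d(n_+-n_-)(t)}{t^2+R^2}.
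\]
If $\gamma=0$, the first formula and \eqref{eq:m} give $n_\pm(2R)-n_\pm(R)=o(\sqrt R)$, hence $n_\pm(R)=o(\sqrt R)$. If $\gamma<0$, then $K_\gamma\geq K_0$, so $n_-(R)=o(\sqrt R)$ still holds. The second formula then gives
\[
\int_0^\infty\frac{dn_+(t)}{t^2+R^2}\sim\sqrt{|\gamma|/2}\;R^{-3/2}.
\]
We apply Karamata's Tauberian theorem for Stieltjes transforms \cite[Theorem 1.7.4]{bgt} in the variable $t^2$. Since $\int_0^\infty t^{-1/2}(1+t^2)^{-1}dt=\pi/\sqrt2$, it yields $n_+(R)\sim\frac2\pi\sqrt{|\gamma|R}$. The case $\gamma>0$ is symmetric.

Finally, the variance of $N_\pm(R)$ is at most its mean. Chebyshev's inequality and the Borel--Cantelli lemma give almost sure convergence along $R=j^4$, and monotonicity gives it along all $R$.

\medskip
\noindent\textbf{Step 3. There is no other Gibbs measure with trivial tail.}
Let $\P$ be such a measure and $K=\E P_X$. Let $F(X)=\langle g,P_Xf\rangle$, with $f,g$ real and finitely supported. By Lemmas \ref{lem:wick} and \ref{lem:exp}, $\|X\|$ has all exponential moments. By Lemmas \ref{lem:rates} and \ref{lem:P}, both $|F|$ and $\sum_cw_X(c)|F(\sigma_cX)-F(X)|$ are at most $e^{C_F(1+\|X\|)}$. We may therefore apply detailed balance term by term:
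\[
\E[LF]=0,\qquad \E[F\,LF]=-\frac12\sum_c\E\big[w_X(c)(F(\sigma_cX)-F(X))^2\big]\leq0 .
\]
By Proposition \ref{prop:lax}, $LF=\langle g,P_XDf\rangle-\langle Dg,P_Xf\rangle$. The first relation thus reads $KD=DK$. Finitely supported functions form a core for $D$, so $K$ commutes with the spectral projections of $D$. By \eqref{eq:cov}, the second relation reads
\[
\langle g,Kg\rangle\,\langle f,(1-K)Df\rangle\leq\langle g,KDg\rangle\,\langle f,(1-K)f\rangle .
\]
The empty and the full configurations are not sparse, so $K\neq0$ and $K\neq1$. Hence there is $\gamma\in\R$ with
\[
\sup_f\frac{\langle f,(1-K)Df\rangle}{\langle f,(1-K)f\rangle}\leq\gamma\leq\inf_g\frac{\langle g,KDg\rangle}{\langle g,Kg\rangle},
\]
where only non-zero denominators are considered. When a denominator vanishes, so does its numerator. Therefore $K(D-\gamma)\geq0$ and $(1-K)(D-\gamma)\leq0$, first on the core and then on the domain of $D$.

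The first inequality forces $K=0$ on the spectral subspace of $(-\infty,\gamma)$. The second forces $K=1$ on that of $(\gamma,\infty)$. As $\gamma$ is not an eigenvalue, $K=K_\gamma$ and $\P=\P_\gamma$.

\medskip
\noindent\textbf{Final step.}
Let $r$ be any weight. By Step 1 and Lemma \ref{lem:exp}, $\Psi_r$ is $\P_\gamma$-integrable, and by \eqref{eq:rn}, $\P^r_\gamma$ is Gibbs for $r$. It is equivalent to $\P_\gamma$, so (2) follows from Step 2.

Conversely, let $\P$ be a Gibbs measure for $r$ with trivial tail. By Lemmas \ref{lem:wick} and \ref{lem:exp}, it integrates $\Psi_r^{-1}$. After normalization, $\Psi_r^{-1}\P$ is Gibbs for $r_{z,z'}$ and has trivial tail. By Step 3, $\P=\P^r_\gamma$ for some $\gamma$. So every Gibbs measure is a mixture of the $\P^r_\gamma$. The mixture is unique because, by (2), $\gamma$ can be read from the configuration. This proves (3). It also shows that each $\P^r_\gamma$ has trivial tail and is therefore determinantal, which completes (1).

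Finally, $M_{r,\xi}$ is proportional to $\Psi_r$ times the $z$-measure, so (4) follows from \eqref{eq:ui} with $\gamma=0$. \qed

\medskip
We record for later use that, for $r=r_{z,z'}$, the measure $\P_\gamma$ satisfies \eqref{eq:minors} with $K=K_\gamma$.

\subsection{Proofs of the lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
On the positive half-line, $X^\circ$ is determinantal with kernel $K$. On the negative one, it is determinantal with kernel $1-K$. Consider the first case, with $f$ finitely supported. The left side of \eqref{eq:exp} is $\det(1+(e^f-1)K)$. The eigenvalues of $(e^f-1)K$ are real and at least $-1$, so $1+t\leq e^t$ gives \eqref{eq:exp}. The second case is the same, and general $f$ follow by monotone limits.

If $\P(\Omega)=1$, the left side of \eqref{eq:exp} is positive for $f(x)=-1/|x|$ on either half-line. Hence $\sum\rho(x)/|x|<\infty$. If this sum is finite, take $f(x)=2a/|x|$ on each half-line and use the Cauchy--Schwarz inequality.
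\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Let $|x|$ be large, $k=\lfloor|x|^{2/5}\rfloor$ and $T=1+D_\xi/(4x)$. Write $K=\one_{(\gamma,\infty)}(D_\xi)$. We have $T\geq1+\gamma/(4x)>0$ on the range of $K$ if $x>0$, and on the range of $1-K$ if $x<0$. Hence $\rho(x)\leq C\|T^k\delta_x\|^2$.

The vector $T^k\delta_x$ involves only the block of $T$ on $[x-k,x+k]$. This block is within $Ck/|x|$, in norm, of the same block of the convolution operator $T_0$ with symbol
\[
\frac{3-\xi}4+\sgn(x)\frac{\sqrt\xi}2\cos\theta .
\]
The symbol lies between $0$ and $1-\frac{\sqrt\xi}2(1-\sgn(x)\cos\theta)$. So $\|T_0\|\leq1$ and $\|T_0^k\delta_x\|^2\leq Ck^{-1/2}$. Moreover,
\[
\|T^k\delta_x-T_0^k\delta_x\|\leq(1+Ck/|x|)^k-1\leq C|x|^{-1/5}.
\]
Together these give $\rho(x)\leq C|x|^{-1/5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:wick}]
We first condition on $\mathcal F_\Lambda$. The resulting finite-dimensional identities are known in various forms \cite{lyons,kassellevy,derwar}, and we include their proof. Let $U$ be a $\Lambda\times n$ matrix whose columns form an orthonormal basis of the space \eqref{eq:H}, and put $K_\Lambda=UU^t$. Let $U_X$ be its submatrix with rows in $X\cap\Lambda$. The conditional probability of $X$ is $(\det U_X)^2$, which is never zero.

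By Cramer's rule, $\det P_X(I,J)$ vanishes unless $J\subset X$ and $I\cap(X\setminus J)=\emptyset$. In that case it equals $\pm\det U_{X'}/\det U_X$ with $X'=(X\setminus J)\cup I$. The map $X\mapsto X'$ is injective, which gives the bound in \eqref{eq:minors}.

For a $\Lambda\times\Lambda$ matrix $M$ we have $\det(1+MP_X)=\det((1+M)U)_X/\det U_X$. The Cauchy--Binet formula gives
\[
\E\big[\det(1+MP_X)\det(1+M'P_X)\,\big|\,\mathcal F_\Lambda\big]=\det\big(U^t(1+M)^t(1+M')U\big).
\]
Taking $M=0$ and expanding in minors of $M'$ yields $\E[\det P_X(I,J)|\mathcal F_\Lambda]=\det K_\Lambda(I,J)$. Taking the terms bilinear in $(M,M')$ yields
\[
\E\big[\tr(MP_X)\tr(M'P_X)\,\big|\,\mathcal F_\Lambda\big]=\tr(MK_\Lambda)\tr(M'K_\Lambda)+\tr\big(K_\Lambda M^t(1-K_\Lambda)M'\big).
\]

In particular $K_\Lambda(y,x)=\E[P_X(y,x)|\mathcal F_\Lambda]$ is a bounded reverse martingale. The tail is trivial, so it converges almost surely to $K(y,x)$ as $\Lambda\uparrow\Z'$. Hence $K$ is symmetric and $0\leq K\leq1$. Bounded convergence gives \eqref{eq:minors}, and also \eqref{eq:cov} with $M=fg^t$, $M'=f'g'^t$. Since $\det P_X(I,I)=\one_{I\subset X}$, the measure $\P$ is determinantal with kernel $K$.
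\end{proof}

\section{The Markov dynamics}\label{sec4}

\subsection{The martingale problem and main result}
A \textit{cylinder function} on $\Omega$ is one that depends on finitely many sites. For such $F$, the sum defining $LF$ is finite and $LF$ is continuous.

\begin{defi}
A \textit{solution} for the weight $r$ is a process $(X_t)_{t\geq0}$ with c\`adl\`ag paths in $\Omega$, adapted to a right-continuous filtration $(\mathcal G_t)$, such that
\[
F(X_t)-\int_0^tLF(X_s)\,ds
\]
is a local martingale for every cylinder function $F$.
\end{defi}

We write $\mathbf P$ and $\mathbf E$ for probabilities and expectations on paths.

Let $A$ be the constant of Lemma \ref{lem:P}, and let $\mathcal B$ be the space of functions on $\Z'$ with finite norm $\sum_y|f(y)|e^{(A+1)|y|}$. The vector $D^n\delta_x$ is supported within distance $n$ of $x$, and its $\ell^1$ norm is at most $C^n(|x|+1)\cdots(|x|+n)$. Hence $\|D^n\delta_x\|_{\mathcal B}\leq C_xC^nn!$. We fix $t_0>0$, depending only on $(z,z')$, such that the power series $e^{tD}\delta_x$ converges in $\mathcal B$ for all $x$ and all $|t|\leq2t_0$. Its sum agrees with the spectral calculus of $D$.

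\begin{thm}\label{thm:dyn}
Let $r$ be a weight.
\begin{enumerate}
\item For every $X\in\Omega$ there is a solution started at $X$, and it is unique in law. The solutions form a strong Markov process. Its semigroup $T_t$ is Feller, in the sense that it preserves bounded continuous functions on $\Omega$.
\item Let $r=r_{z,z'}$. For distinct pairs $(t_i,x_i)\in[s,s+t_0]\times\Z'$, $i=1,\dots,k$,
\begin{equation}\label{eq:corr}
\mathbf P(x_i\in X_{t_i}\text{ for all }i\mid\mathcal G_s)=\det\Big[\big(e^{(s-t_i)D}(P_{X_s}-\one_{t_i<t_j})e^{(t_j-s)D}\big)(x_i,x_j)\Big]_{i,j=1}^k .
\end{equation}
\item Let $r=r_{z,z'}$ and $X_0=X\in\Omega$. For every $t\geq0$, $X_t$ is determinantal with kernel $\mathcal K_t=\mathbf EP_{X_t}$. These kernels are determined by $\mathcal K_0=P_X$ and
\[
\mathcal K_{t+h}=e^{-hD}\mathcal K_te^{hD},\qquad 0\leq h\leq t_0 .
\]
\end{enumerate}
All the matrix products above converge absolutely.
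\end{thm}

\subsection{Proof of Theorem \ref{thm:dyn}}
The next lemma is proved at the end of this subsection. Let $L_n$ be the generator in which only the swaps with $|c|<n$ are kept. From each starting point it defines a finite Markov chain. Put $\tau_R=\inf\{t,\ V_R(X_t)>1\}$.

\begin{lem}\label{lem:ito}
Let $(X_t)$ be a solution for any weight, started at $X$, and let $R\geq1$ be such that $V_R(X)\leq1$.
\begin{enumerate}
\item[(a)] Almost surely every jump is a swap. The number of swaps at $c$ has compensator $\int_0^tw_{X_s}(c)\,ds$.
\item[(b)] For $t$ in a compact interval, let $F_t$ be functions on $B_R$, of class $C^1$ in $t$. Assume that $F_t$ and $\partial_tF_t$ are continuous on $B_R$, and that $\|F_t\|_{B_R}$ and $|\partial_tF_t|$ are uniformly bounded. Then $F_t(X_t)-\int^t(\partial_s+L)F_s(X_s)\,ds$, stopped at $\tau_R$, has martingale increments on this interval.
\item[(c)] There is $b>0$, depending only on the weight, such that for $0<\varepsilon\leq1$ and $T>0$,
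\begin{equation}\label{eq:tail}
\mathbf P\Big(\sup_{t\leq T}V_R(X_t)>\varepsilon\Big)\leq\exp\Big(1+R^2\big(V_R(X)-\varepsilon e^{-bT}\big)\Big).
\end{equation}
The same bound holds for the chains with generators $L_n$.
\end{enumerate}
\end{lem}

\noindent\textbf{Step 1. Existence.}
Fix $T$ and let $X$ range over a compact subset of $\Omega$. By \eqref{eq:tail}, we can choose $R_j\to\infty$ so that, with probability as close to $1$ as we wish, the chain with generator $L_n$ stays until time $T$ in
\[
\{Y\in\Omega,\ V_{R_j}(Y)\leq1/j\text{ for all }j\geq1\},
\]
uniformly in $n$ and $X$. This set is compact by \eqref{eq:V}.

Each rate is bounded on compact sets, so the images of the chains under a cylinder function are tight. Cylinder functions form an algebra that separates points. By \cite[Theorem 3.9.1]{ek}, the chains are tight in the Skorokhod space of $\Omega$.

For a cylinder function $F$ and large $n$, we have $L_nF=LF$, which is continuous. The associated martingales have uniformly bounded jumps, so their limits are local martingales \cite[Proposition IX.1.17]{js}. Every limit point is therefore a solution. The same argument shows that solutions started at $X^{(n)}\to X$ are tight, and that their limit points are solutions started at $X$.

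\medskip
\noindent\textbf{Step 2. Determinantal martingales.}
Let $r=r_{z,z'}$, and let $(X_t)$ be any solution started at $X$. Let $R^*$ be the least integer $R\geq1$ with $\sup_{t\leq T}V_R(X_t)\leq1$. Since $V_R(X)\to0$, the bound \eqref{eq:tail} shows that $R^*$ has Gaussian tails. By Lemma \ref{lem:P},
\begin{equation}\label{eq:dom}
\sup_{t\leq T}|P_{X_t}(y,x)|\leq\zeta\,e^{A(|x|+|y|)},
\end{equation}
where $\zeta=e^{AR^*}$ has moments of all orders.

Fix sites $x_i,y_i$, times $t_i$ and constants $\epsilon_{ij}$, for $1\leq i,j\leq k$. For $s$ within distance $t_0$ of all the $t_i$, put $f_j^s=e^{(t_j-s)D}\delta_{x_j}$, $g_i^s=e^{(s-t_i)D}\delta_{y_i}$ and
\[
\Theta_s(Y)=\det\big[\langle g_i^s,(P_Y-\epsilon_{ij})f_j^s\rangle\big]_{i,j=1}^k .
\]
By Lemma \ref{lem:P} and the choice of $\mathcal B$, the function $\Theta_s$ satisfies the assumptions of Lemma \ref{lem:ito}(b) for every $R$. The same bounds and Lemma \ref{lem:rates} allow us to apply $L$ to the entries term by term. The product $\langle g_i^s,f_j^s\rangle$ does not depend on $s$, and Proposition \ref{prop:lax} gives
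\[
\partial_s\langle g_i^s,Pf_j^s\rangle=\langle g_i^s,(DP-PD)f_j^s\rangle=-L\langle g_i^s,Pf_j^s\rangle .
\]
So $\partial_s+L$ annihilates each entry.

By \eqref{eq:rank}, a swap changes the $k\times k$ matrix by a matrix of rank at most one. The change of the determinant is then exactly the sum of the changes of the entries multiplied by their cofactors. Hence $(\partial_s+L)\Theta_s=0$. By Lemma \ref{lem:ito}(b), $\Theta_s(X_s)$ is a local martingale. It is dominated by a multiple of $\zeta^k$, so it is a martingale.

\medskip
\noindent\textbf{Step 3. Correlation functions and uniqueness for $r=r_{z,z'}$.}
Take $y_i=x_i$ and $\epsilon_{ij}=\one_{t_i<t_j}$, with $t_1\leq\dots\leq t_k$. Then $\Theta_s(X_s)$ is the right side of \eqref{eq:corr}. Consider the matrix at $s=t_1$. If $x_1\notin X_{t_1}$, then $P_{X_{t_1}}(\cdot,x_1)=0$ and the first column vanishes. If $x_1\in X_{t_1}$, then $P_{X_{t_1}}(x_1,\cdot)=\delta_{x_1}$ and the first row is $(1,0,\dots,0)$.

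So $\Theta_{t_1}(X_{t_1})$ is the indicator of $x_1\in X_{t_1}$ times the same determinant for the other $k-1$ points. The martingale property and induction on $k$ give \eqref{eq:corr}. Applying \eqref{eq:corr} with $s=0,t_0,2t_0,\dots$ determines all finite-dimensional distributions. This proves uniqueness.

Now take all $t_i=t+h$ and $\epsilon_{ij}=0$. The martingale property reads
\[
\mathbf E\big[\det P_{X_{t+h}}(I,J)\,\big|\,\mathcal G_t\big]=\det\big(e^{-hD}P_{X_t}e^{hD}\big)(I,J).
\]
We expand the right side in minors of $P_{X_t}$ and take expectations, which \eqref{eq:dom} allows. Minors of size one give the recursion for $\mathcal K_t$. In general we find that the identities $\mathbf E\det P_{X_t}(I,J)=\det\mathcal K_t(I,J)$ pass from $t$ to $t+h$. They hold at $t=0$, hence for all $t$. The case $I=J$ proves (3).

\medskip
\noindent\textbf{Final step. General weights.}
Let $(X_t)$ be a solution for a weight $r$ with attached pair $(z,z')$, and put $\eta=r_{z,z'}/r-1$. Then $\eta>-1$, and both $\eta$ and $r\eta$ are bounded. Let $J_c(t)$ count the forward swaps at $c$. Since $\sum_cp_X(c)=1$, the process
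\[
Y_t=\sum_c\eta(c)\Big(J_c(t)-\int_0^tr(c)p_{X_s}(c)\,ds\Big)
\]
is a martingale of integrable variation on bounded intervals, with $d\langle Y\rangle_t\leq C\,dt$. Its stochastic exponential is
\[
\mathcal E_t=\prod_c(1+\eta(c))^{J_c(t)}\exp\Big(-\int_0^t\sum_c\eta(c)r(c)p_{X_s}(c)\,ds\Big).
\]
By Gronwall's lemma it is a square integrable martingale. It is also a strictly positive functional of the path.

By Girsanov's theorem, under $\mathcal E_T\mathbf P$ the forward swaps have rates $r_{z,z'}(c)p_{X_s}(c)$, and the backward rates are unchanged. So $\mathcal E_T\mathbf P$ is a solution on $[0,T]$ for $r_{z,z'}$, and Step 3 determines its law. Dividing by $\mathcal E_T$ determines the law of the original solution.

Conditionally on the past before a finite stopping time, the shifted process is again a solution. Uniqueness therefore gives the strong Markov property in the usual way \cite[Section 4.4]{ek}. With Step 1, it also shows that the law of the solution is continuous in the starting point, and that it is the limit of the chains with generators $L_n$. By Lemma \ref{lem:ito}(a) there are no fixed jump times, so both statements pass to fixed-time marginals. In particular $T_t$ is Feller. \qed

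\begin{proof}[Proof of Lemma \ref{lem:ito}]
(a) Let $\Lambda$ be a finite interval, and let $F,F'$ be the indicators of two different values of $X\cap\Lambda$. The number of transitions from the first value to the second is $\int F(X_{s-})\,dF'(X_s)$, and its compensator is $\int(F\,LF')(X_s)\,ds$. So only transitions induced by one swap occur, and they occur at the stated rates. Letting $\Lambda\uparrow\Z'$ gives (a). By \eqref{eq:V}, it follows that $X_{t\wedge\tau_R}\in B_R$.

(b) Let $Y^{[n]}$ agree with $Y$ on $(-n,n)$ and with $X(\emptyset)$ elsewhere. Then $V_R(Y^{[n]})\leq V_R(Y)$ and $Y^{[n]}\to Y$. The claim holds for the cylinder functions $F^n_t(Y)=F_t(Y^{[n]})$, extended by zero where undefined. If $V_R(Y)\leq1$, then
\[
LF^n_t(Y)=\sum_{|c|<n}w_Y(c)\big(F_t(\sigma_cY^{[n]})-F_t(Y^{[n]})\big)+O\Big(\frac{w_Y(n)+w_Y(-n)}n\Big).
\]
By Lemma \ref{lem:rates}, the sum converges boundedly to $LF_t(Y)$. By the same lemma,
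\[
\sum_{n\geq1}\frac1{n^2}\,\mathbf E\int_0^{T\wedge\tau_R}\big(w_{X_s}(n)+w_{X_s}(-n)\big)\,ds<\infty .
\]
As $\sum1/n$ diverges, the time integral of the remainder tends to $0$ in $L^1$ along a subsequence. The other terms converge boundedly, which proves (b).

(c) Let $Z=1+R^2V_R$. By \eqref{eq:V}, a swap changes $Z$ by at most $1$. By \eqref{eq:V} and Lemma \ref{lem:rates},
\[
\sum_cw_Y(c)\,|Z(\sigma_cY)-Z(Y)|\leq C_1Z(Y)\qquad\text{if }V_R(Y)\leq1,
\]
with $C_1$ independent of $R$. Put $b=2C_1$ and $F_t=\exp(e^{-bt}Z)$. Since $e^x-1\leq2|x|$ for $|x|\leq1$, we have $LF_t\leq be^{-bt}ZF_t=-\partial_tF_t$ on $\{V_R\leq1\}$.

By (b), the process $F_t(X_t)$, stopped when $V_R$ first exceeds $\varepsilon$, is a supermartingale. It starts at $\exp(1+R^2V_R(X))$. If it is stopped by time $T$, its value is then at least $\exp(\varepsilon R^2e^{-bT})$. This proves \eqref{eq:tail}. Only absolute values of increments were used, so the proof applies to $L_n$ as well.
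\end{proof}

\subsection{Reversible measures and the extended Gamma kernel}
A probability measure $\P$ on $\Omega$ is \textit{reversible} if $\E[F\,T_tF']=\E[F'\,T_tF]$ for all $t$ and all bounded measurable $F,F'$.

\begin{thm}\label{thm:eq}
\leavevmode
\begin{enumerate}
\item For every weight $r$, the reversible measures are the Gibbs measures, that is, the mixtures of the $\P^r_\gamma$.
\item Let $r=r_{z,z'}$ and $\gamma\in\R$. The stationary process with initial law $\P_\gamma$ is determinantal on $[0,\infty)\times\Z'$, with kernel
\begin{equation}\label{eq:ext}
K_\gamma(s,x;t,y)=\begin{cases}\big(e^{-(s-t)D}K_\gamma\big)(x,y),&s\geq t,\\[2pt] -\big(e^{(t-s)D}(1-K_\gamma)\big)(x,y),&s<t.\end{cases}
\end{equation}
\end{enumerate}
\end{thm}

After time is rescaled by $1-\xi$, the stationary chain of \cite{bomarkov} has the kernel \eqref{eq:ext} with $\gamma=0$ and $D_\xi$ in place of $D$. The extended Gamma kernel is its limit as $\xi\to1$. By strong resolvent convergence, this limit is \eqref{eq:ext} with $\gamma=0$. So the process with the extended Gamma kernel is Markov, and its transition function is that of Theorem \ref{thm:dyn}.

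\begin{proof}[Proof of Theorem \ref{thm:eq}]
(1) By detailed balance, a Gibbs measure is reversible for each chain with generator $L_n$. These chains converge to the solution from every starting point. By bounded convergence, the measure is reversible for $T_t$.

Conversely, let $\P$ be reversible. The stationary process on $[0,1]$ is then invariant in law under time reversal. For measurable $F\geq0$, the sums of $F(X_{s-})$ and of $F(X_s)$ over the times $s\leq1$ of the swaps at $c$ therefore have the same mean. By Lemma \ref{lem:ito}(a), this says that $\E[w_X(c)F(X)]=\E[w_X(c)F(\sigma_cX)]$, which is detailed balance.

(2) Suppose first that all times lie in $[0,t_0]$. We take $s=0$ in \eqref{eq:corr} and expand the determinant as a linear combination of minors of $P_{X_0}$, including the empty one. The coefficients are absolutely summable because $e^{tD}\delta_x\in\ell^1$. By \eqref{eq:minors}, integration over $\P_\gamma$ replaces $P_{X_0}$ by $K_\gamma$. This gives \eqref{eq:ext}.

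For general times, let $h_1,\dots,h_l>0$ be the gaps between consecutive distinct times. The correlation function has the form $\E[F_0\,T_{h_1}(F_1\cdots T_{h_l}F_l)]$, where the $F_i$ are indicators. By (1), $T_h$ is a strongly continuous self-adjoint contraction semigroup on $L^2(\P_\gamma)$. So this expression extends holomorphically to $\Re h_i>0$. The determinant of \eqref{eq:ext} does too, because $D\geq\gamma$ on the range of $K_\gamma$ and $D\leq\gamma$ on the range of $1-K_\gamma$. The two functions agree for small positive gaps, hence for all.
\end{proof}

Among the reversible measures, finite initial data select the Gamma process.

\begin{cor}
Let $r=r_{z,z'}$. Started from any partition, $X_t$ converges in law in $\Omega$ to the Gamma process as $t\to\infty$.
\end{cor}
\begin{proof}
On partitions, the total forward and backward rates are $|\lambda|+zz'$ and $|\lambda|$, so the chain does not explode. Write $M_\xi$ for the $z$-measure, whose constant in \eqref{eq:M} is $(1-\xi)^{zz'}$. By \eqref{eq:pq} and \eqref{eq:kerov},
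\[
(M_\xi L)(\lambda)=M_\xi(\lambda)\big((\xi^{-1}-1)|\lambda|+(\xi-1)(|\lambda|+zz')\big)=(1-\xi)^2\,\partial_\xi M_\xi(\lambda).
\]
So the measures $M_{(t+1)/(t+2)}$ solve the forward equation, and they are the laws of the chain started from $M_{1/2}$. The law of $X_t$ started from $\lambda$ is therefore at most $C_\lambda M_{(t+1)/(t+2)}$, with $C_\lambda=1/M_{1/2}(\lambda)$. In particular these laws are tight.

Let $F$ be a cylinder function with mean zero under $\P_0$. The Feller property and Theorem \ref{thm:gibbs}(4) give, for every $h>0$,
\[
\limsup_{t\to\infty}|T_{t+h}F(X(\lambda))|\leq C_\lambda\int|T_hF|\,d\P_0\leq C_\lambda\Big(\int F\,T_{2h}F\,d\P_0\Big)^{1/2}.
\]
Since $0$ is not an eigenvalue of $D$, the kernel \eqref{eq:ext} with $\gamma=0$ tends to $0$ as $|s-t|\to\infty$. So the right side tends to $0$ as $h\to\infty$.
\end{proof}

\end{document}
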